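\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\top}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calY}{\mathcal{Y}}

\title{A Dimension-Free Wilks Theorem and\\ Optimal Empirical Bayesian Learning for MKL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Bayesian multiple kernel learning (MKL) chooses the weights of $M$
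kernels by maximizing a Gaussian marginal likelihood. In statistics, the same
procedure is maximum likelihood for variance components. We prove that learning
the weights in this way costs at most an absolute constant times $M$, for
arbitrary kernels, inputs, true weights and sample size. The moment generating
function of the likelihood ratio statistic is bounded by that of a $\chi^2$
variable with $O(M)$ degrees of freedom. The total squared error at the inputs
exceeds that of the Bayes estimator, which knows the true weights, by $O(M)$
times the noise variance. Both orders are optimal. In contrast, $\ell_p$-norm MKL
and Elastic-net MKL can lose an amount proportional to the sample size with only
two kernels. We also obtain an oracle inequality for arbitrary fixed targets, and
we show that the marginal likelihood consistently estimates every continuous
function of the weights that any method can. The proofs rest on a new packing
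bound for nonnegative combinations of positive semidefinite matrices, which
depends on neither their size nor their conditioning.
\end{abstract}

\section{Introduction}
An observed quantity often has several possible explanations. The category of an
image may be revealed by color or by shape, and a trait may vary because of
genes or because of environment. If each explanation is encoded as a kernel, we
have to decide from the data how much weight it deserves. These kernels are
rarely well separated. They may be built from overlapping features, differ only
in a bandwidth, or have eigenvalues spread over many orders of magnitude.

This paper asks how much is lost by not knowing the weights. We are given
outputs $y\in\Real^N$ and $M$ Gram matrices $K_1,\ldots,K_M$, and we model $y$ as
a centered Gaussian vector with covariance $\sigma^2I+\sum_md_mK_m$, where
$d_m\geq0$. \citet{TomSuz10} proposed to perform multiple kernel learning
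\citep[MKL;][]{Lan04} by maximizing this likelihood over $d$, in the spirit of
\citet{Mac92}, and named the method empirical Bayesian MKL. They showed that it
amounts to a nonconvex, nonseparable regularizer. They left open a finer
understanding of this regularizer, and a theory of when the method should be
preferred to $\ell_p$-norm MKL.

The same estimator has a long history in the analysis of variance components.
Its asymptotic theory requires conditions on the design
\citep{HarRao67,Mil77,Jia96}. Finite-sample results are available for one kernel
plus noise \citep{CraRup04,DicErd17}, for the score statistic \citep{EkvBot25},
and for a likelihood ratio based on data splitting \citep{ZhaEkvMol25}.
\citet{SheEkv26} list the uniform validity of likelihood ratio intervals near the
boundary as an open question. The general theories of \citet{Spo12} and
\citet{RouSza17} rest on regularity or entropy conditions that must be verified
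model by model. For regularized MKL, the sharp learning rates depend on
incoherence between the kernels \citep{KolYua10,KloBla11,Suz11}; \citet{Suz12}
avoids this for a fully Bayesian estimator of a sparse target. Tuning at a cost
that is free of the design is known for ordered families of smoothers, such as
those of a single kernel \citep{Kne94,BelYan20}. Several kernels, however, are
neither ordered nor simultaneously diagonalizable.

The theorem of \citet{Wil38} suggests that $M$ parameters should cost about $M$.
It is not clear that this survives here. We observe a single vector, the
likelihood can have many local maxima, the parameter set is unbounded, and the
truth may be unidentifiable or lie on the boundary. Our first contribution is to
prove that it does survive, with no condition at all. Let $\Lambda$ be twice the
logarithm of the ratio of the maximized likelihood to the true one. Then, for an
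absolute constant $C$,
\begin{align*}
 \E\,e^{\theta\Lambda}\leq(1-2\theta)^{-CM}\qquad(0\leq\theta<1/2),
\end{align*}
and the fitted law of $y$ is within Bhattacharyya distance $O(M)$ of the true law
(Theorem~\ref{thm:wilks}). To our knowledge, no bound depending only on $M$ was
previously available for general kernels. The main step is a geometric result on
nonnegative combinations of positive semidefinite matrices
(Theorem~\ref{thm:packing}).

Our second contribution is to draw the consequences for learning. Empirical
Bayesian MKL attains the Bayes risk up to an additive $C\sigma^2M$, and its
block-norm regularizer bounds its risk at every fixed target. An extra penalty
on the weights replaces $M$ by $1+s\log(eM/s)$ when all but $s$ of the weights
take a common minimal value; this covers both sparse and uniform combinations.
We also show, for every sequence of inputs, that estimable functions of the
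weights are estimated consistently and, if the true weights are positive, that
plug-in prediction is asymptotically efficient. These two questions are central
in \citet{Ste99}. They have mainly been studied for stationary covariances such
as the Mat\'ern family; see \citet{KauSha13}, \citet{TanZhaBan21} and the
recent preprint \citetext{\citealp{Infill26}}.

Section~\ref{sec:geometry} introduces the set of kernel combinations and bounds
its size. Section~\ref{sec:bayes} turns this bound into the Wilks theorem and
derives the results on learning. Section~\ref{sec:compare} gives matching lower
bounds, compares empirical Bayesian MKL with convex MKL models, and shows that
the structural assumptions are needed. Section~\ref{sec:conclusion} concludes.

\section{Kernel combinations and their geometry}
\label{sec:geometry}
We begin this section by defining the set of covariance matrices that can be
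formed from given kernels, together with two distances on it. We then show that
the set grows only polynomially, at a rate determined by the number of kernels.
Throughout, $C$ and $c$ are positive absolute constants whose values may change
from line to line, and $|A|$ is the determinant of a matrix $A$.

\subsection{Kernel cones}
Let $K_0,K_1,\ldots,K_M$ be arbitrary positive semidefinite $N\times N$ matrices.
We call
\begin{align*}
 \calK=\Bigl\{\Sigma_d:=K_0+\sum_{m=1}^Md_mK_m\;:\;d\in\Real_+^M,\ \Sigma_d\succ0\Bigr\}
\end{align*}
the {\em kernel cone} with offset $K_0$ and generators $K_1,\ldots,K_M$. We assume
that it is nonempty. A cone with no generators is a single matrix; such cones
appear only in Section~\ref{sec:size}, and otherwise $M\geq1$.

\begin{example}[Empirical Bayesian MKL]
Let $K_0=\sigma^2I$ and $K_m=(k_m(x_i,x_j))_{i,j=1}^N$ for kernel functions $k_m$
and inputs $x_i$.
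\end{example}
This is the model of \citet{TomSuz10}. Their multi-task and wedge examples also
define kernel cones. The former has one generator per task and one shared
generator. The latter has the partial sums $K_1+\cdots+K_m$ as generators.

\begin{example}[Variance components]
Let $K_0=0$ and $K_M=I$, so that the noise variance is one of the weights.
\end{example}
This model goes back at least to \citet{HarRao67}. A bias term or other fixed
effects can be removed by replacing $y$ with $V\T y$ and $K_m$ with $V\T K_mV$ for
a suitable matrix $V$. Thus restricted maximum likelihood is also covered.

\subsection{Two distances between covariance matrices}
For $A,B\succ0$, let $e^{u_1},\ldots,e^{u_N}$ be the eigenvalues of $B^{-1}A$. We
define
\begin{align*}
 \rho(A,B)&=\log\Bigl|\frac{A+B}{2}\Bigr|-\frac12\log|A|-\frac12\log|B|
 =\sum_{i=1}^N\log\cosh\frac{u_i}{2},\\
 \delta(A,B)&=\max_i|u_i|,\qquad n(A,B;s)=\#\{i:u_i\geq s\}.
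\end{align*}
All three are invariant under congruence $(A,B)\mapsto(SAS\T,SBS\T)$. The
function $\delta$ is the Thompson metric, and $\sqrt{\rho}$ is a metric by a
theorem of \citet{Sra16}. The number $n(A,B;s)$ is the largest dimension of a
subspace on which $A\succeq e^sB$ holds as an inequality of quadratic forms.

The quantity $\rho/2$ is the Bhattacharyya distance. Let $p_A$ be the density of
$P_A=\calN(0,A)$ and $q$ that of $\calN(\mu,B)$. Then
\begin{align}
\label{eq:affinity}
 \int\sqrt{p_Aq}=\exp\Bigl(-\frac{\rho(A,B)}{2}-\frac{\mu\T(A+B)^{-1}\mu}{4}\Bigr)
 \leq e^{-\rho(A,B)/2}.
\end{align}
The function $\log\cosh(u/2)$ is at most $u^2/8$. It is at least $|u|/2-\log2$
and at least $c\min(u^2,|u|)$. Writing $\rho=\rho(A,B)$ and $\delta=\delta(A,B)$,
we therefore have
\begin{align}
\label{eq:basic}
 n(A,B;s)\leq\frac{4\rho}{s}\quad(s\geq3),\qquad\delta\leq2\rho+2,\qquad
 \sum_i(e^{u_i}-1)^2\leq Ce^{2\delta}\rho.
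\end{align}
In the other direction, for symmetric $E$,
\begin{align}
\label{eq:local}
 \rho(I+E,I)=\rho((I+E)^{-1},I)\leq\|E\|_F^2/2\qquad\text{if }\|E\|_{\rm op}\leq1/2.
\end{align}

\subsection{Size of a kernel cone}
\label{sec:size}
We want to cover a $\rho$-ball of radius comparable to $M$ using a bounded number
of bits per weight. Rounding each $\log d_m$ separately is too expensive, because
each of them can range over an interval of length comparable to $M$. Instead, we
repeatedly halve the number of generators. We use the following extension of the
sparsification theorem of \citet{BSS12}.

\begin{lemma}[{\citealp[Theorem 3 of the arXiv version]{dCSHS16}}]
\label{lem:sparse}
There is an absolute constant $C_0\geq1$ with the following property. For positive
semidefinite $r\times r$ matrices $X_1,\ldots,X_M$ with sum $X$ and for
$0<\eta<1$, there is $w\in\Real_+^M$ with at most $C_0r/\eta^2$ nonzero entries
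such that $X\preceq\sum_mw_mX_m\preceq(1+\eta)X$.
\end{lemma}

Since $N$ is arbitrary, we cannot apply this lemma directly. The idea of the next
lemma is that weights far below their typical value can matter in only a few
directions. Otherwise some other member of the family would be much larger in
many directions.

\begin{lemma}[Halving]
\label{lem:halving}
Let $M\geq1$, $\kappa\geq0$ and $0<\eta\leq1/2$ be real numbers. Let
$(A_i)_{i\in\mathcal I}$ be a finite nonempty family in a kernel cone with at most
$M$ generators, and suppose that
\begin{align}
\label{eq:spread}
 n(A_i,A_{i'};s)\leq\kappa/s\qquad(i,i'\in\mathcal I,\ s\geq8).
\end{align}
Then there are a nonempty $\mathcal I'\subset\mathcal I$ and a family
$(A_i')_{i\in\mathcal I'}$ in a kernel cone with at most $M/2$ generators such that
\begin{align*}
 \delta(A_i,A_i')\leq4\eta\quad(i\in\mathcal I'),\qquad
 \log\frac{\#\mathcal I}{\#\mathcal I'}\leq CM\log\frac{2+\kappa/M}{\eta}.
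\end{align*}
\end{lemma}
\begin{proof}
Write $A_i=K_0+\sum_md^i_mK_m$. Let $R=64C_0(1+\kappa/M)/\eta^2$ and $R_j=2^jR$.

{\em Step 1: rounding.} Let $\mathcal I_0=\mathcal I$ and let $J_0$ index all the
generators. Given $\mathcal I_j$ and $J_j\neq\emptyset$, we proceed as follows. For
$m\in J_j$, let $q_{jm}$ be the $\lceil\#\mathcal I_j/4\rceil$th largest of the
numbers $(d^i_m)_{i\in\mathcal I_j}$. Thus at least a quarter of them are
$\geq q_{jm}$, and at most a quarter are $>q_{jm}$. Put
$Q_j=\sum_{m\in J_j}q_{jm}K_m$. For each $i\in\mathcal I_j$, we give $m\in J_j$ the
label
\begin{align*}
 \text{``high'' if }d^i_m>q_{jm},\qquad
 \text{``low'' if }d^i_m\leq e^{-R_j}q_{jm},\qquad
 \ell=\lfloor\eta^{-1}\log(q_{jm}/d^i_m)\rfloor\text{ otherwise}.
\end{align*}
There are at most $R_j/\eta+3$ labels. By Markov's inequality, at least half of
the $i\in\mathcal I_j$ have at most $\#J_j/2$ high labels. Among these, let
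$\mathcal I_{j+1}$ be a largest class on which all the labels agree, and let
$J_{j+1}$ be its set of high indices.

Since $\#J_j\leq2^{-j}M$, the process stops with $J_j=\emptyset$ and a final class
$\mathcal I_\infty$ that satisfies
\begin{align*}
 \log\frac{\#\mathcal I}{\#\mathcal I_\infty}
 \leq\sum_{j\geq0}2^{-j}M\log(2R_j/\eta+6)\leq CM\log(R/\eta).
\end{align*}
Each generator receives a label other than ``high'' at exactly one stage $j$, and
this label is common to all $i\in\mathcal I_\infty$. Let $B$ be the sum of $K_0$ and
of the matrices $q_{jm}e^{-\ell\eta}K_m$ over the generators with an integer label
$\ell$. Let $X_i=\sum_{m\text{ low}}d^i_mK_m$. For $i\in\mathcal I_\infty$ we have
\begin{align}
\label{eq:rounded}
 e^{-\eta}(B+X_i)\preceq A_i\preceq B+X_i,\qquad
 X_i\preceq T:=\sum_je^{-R_j}Q_j.
\end{align}
Neither $B$ nor $T$ depends on $i$.

{\em Step 2: $T$ is small outside a few directions.} Fix $A=A_{i_0}$ with
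$i_0\in\mathcal I_\infty$, and fix a stage $j$. Let $V$ be the span of the
eigenvectors of $A^{-1}Q_j$ with eigenvalues at least $8e^{R_j/2}$, and let
$r_j=\dim V$. We claim that $r_j\leq16\kappa/R_j$.

For $i\in\mathcal I_j$, let $Y_i$ be the sum of $q_{jm}K_m$ over those $m\in J_j$ for
which $d^i_m\geq q_{jm}$. Then $0\preceq Y_i\preceq Q_j$ and $Y_i\preceq A_i$.
Moreover, the average of $Y_i$ over $\mathcal I_j$ is at least $Q_j/4$. Restrict
these forms to $V$ and use a $Q_j$-orthonormal basis of $V$. Each $Y_i$ then has
eigenvalues in $[0,1]$, and some $Y_i$ has trace at least $r_j/4$. At least $r_j/8$
of its eigenvalues are $\geq1/8$. On the span of the corresponding eigenvectors,
\begin{align*}
 A_i\succeq Y_i\succeq Q_j/8\succeq e^{R_j/2}A.
\end{align*}
Now \eqref{eq:spread} gives $r_j/8\leq2\kappa/R_j$, which is the claim.

Hence $Q_j\preceq8e^{R_j/2}A$ on a subspace of codimension at most $16\kappa/R_j$.
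The intersection $W$ of these subspaces has codimension at most $32\kappa/R$. Since
$R\geq64/\eta^2$, on $W$ we have
\begin{align*}
 T\preceq8\sum_je^{-R_j/2}A\preceq16e^{-R/2}A\preceq\frac{\eta^2}{2}(B+T).
\end{align*}
It follows that $T\preceq\eta^2B$ on $W$.

{\em Step 3: compression.} Since $B+T\succ0$, we may assume after a congruence that
$B$ and $T$ are both diagonal. Let $P$ be the projection onto the coordinates $a$
with $T_{aa}>\eta^2B_{aa}$. Its range meets $W$ only at the origin, so its rank $r$
is at most $32\kappa/R$. Write $\|v\|_X=(v\T Xv)^{1/2}$. For every $v$,
\begin{align*}
 \bigl|\|v\|_{X_i}-\|Pv\|_{X_i}\bigr|\leq\|v-Pv\|_{X_i}\leq\|v-Pv\|_T\leq\eta\|v\|_B.
\end{align*}
Therefore $\|v\|_{B+X_i}$ and $\|v\|_{B+PX_iP}$ differ by at most $\eta\|v\|_B$,
which is at most $\eta$ times the smaller of them. Thus $B+PX_iP\succ0$ and
$\delta(B+X_i,B+PX_iP)\leq2\eta$.

{\em Step 4: sparsification.} Apply Lemma~\ref{lem:sparse} on the range of $P$ to
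$PX_iP=\sum_{m\text{ low}}d^i_mPK_mP$. We obtain $X_i'$ with
$PX_iP\preceq X_i'\preceq(1+\eta)PX_iP$, which is a nonnegative combination of at
most $C_0r/\eta^2\leq M/2$ of the matrices $PK_mP$. There are at most $2^M$
possible supports. Let $\mathcal I'\subset\mathcal I_\infty$ be a largest class with a
common support, and let $A_i'=B+X_i'$. These matrices lie in one kernel cone with
offset $B$ and at most $M/2$ generators. By \eqref{eq:rounded} and Step 3,
$\delta(A_i,A_i')\leq\eta+2\eta+\eta$. Finally,
$\log(\#\mathcal I/\#\mathcal I')\leq CM\log(R/\eta)+M\log2$, which is of the stated
form.
\end{proof}

Iterating the lemma gives our geometric result.

\begin{theorem}[Packing bound]
\label{thm:packing}
Let $\calK$ be a kernel cone with $M$ generators, let $\Sigma\succ0$ be arbitrary,
and let $k\geq0$. Any subset of $\{A\in\calK:\rho(A,\Sigma)\leq k\}$ whose elements
are at pairwise Thompson distance greater than one has at most $(2+k/M)^{CM}$
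elements.
\end{theorem}
\begin{proof}
It suffices to consider a finite subset $(A_i)_{i\in\mathcal I}$. Since $\sqrt\rho$ is
a metric, $\rho(A_i,A_{i'})\leq4k$. If $\delta(A_i',A_i)\leq1/2$ and
$\delta(A_{i'}',A_{i'})\leq1/2$, then \eqref{eq:basic} gives
\begin{align*}
 n(A_i',A_{i'}';s)\leq n(A_i,A_{i'};s-1)\leq\frac{16k}{s-1}\leq\frac{20k}{s}
 \qquad(s\geq8).
\end{align*}
Apply Lemma~\ref{lem:halving} successively with the parameters $2^{-l}M$,
$\kappa=20k$ and $\eta_l=2^{-l}/16$, for $l=0,1,\ldots$, as long as $2^{-l}M\geq1$.
The total displacement is at most $4\sum_l\eta_l\leq1/2$, so \eqref{eq:spread}
holds at every stage. The last cone has no generators. Thus all surviving $A_i$
are within distance $1/2$ of one matrix, and exactly one survives. Consequently,
\begin{align*}
 \log\#\mathcal I\leq\sum_{l\geq0}C2^{-l}M\log\bigl(16\cdot2^l(2+20\cdot2^lk/M)\bigr)
 \leq CM\log(2+k/M).
\end{align*}
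\end{proof}

\section{Marginal likelihood maximization with arbitrary kernels}
\label{sec:bayes}
In this section the observation has a law $Q=\calN(\mu,\Sigma_*)$ with
$\Sigma_*\succ0$. We say that {\em the model is correct} if $\mu=0$ and
$\Sigma_*=\Sigma_{d^*}\in\calK$; this is assumed only where stated. Up to a common
constant, twice the negative log-likelihoods of $P_A$ and of $Q$ are
\begin{align*}
 L(A)=y\T A^{-1}y+\log|A|,\qquad L_*=(y-\mu)\T\Sigma_*^{-1}(y-\mu)+\log|\Sigma_*|.
\end{align*}
The empirical Bayesian weights $\hat d$ are any measurable minimizer of
$L(\Sigma_d)$. We first study the likelihood ratio, then the fitted function, and
finally the weights themselves.

\subsection{The likelihood ratio}
The next lemma dominates the likelihood over the whole cone by a countable family
of Gaussian likelihoods.

\begin{lemma}[Gaussian envelope]
\label{lem:envelope}
For every kernel cone $\calK$ with $M$ generators there is a countable set $\calG$
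of positive definite matrices with the following properties.
\begin{itemize}
\item[(a)] For every $A\in\calK$ and $y\in\Real^N$, there is $G\in\calG$ with
$L(G)\leq L(A)+M$ and $\rho(A,G)\leq M$.
\item[(b)] For every $\Sigma\succ0$ and $0<a\leq1$, we have
$\sum_{G\in\calG}e^{-a\rho(G,\Sigma)}\leq(2/a)^{CM}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\calL$ be the linear span of the generators. For $B\succ0$, define a norm on
$\calL$ by
\begin{align*}
 [E]_B=\max\bigl(\|B^{-1/2}EB^{-1/2}\|_{\rm op},\ \|B^{-1/2}EB^{-1/2}\|_F/\sqrt M\bigr).
\end{align*}
Let $\calB$ be a maximal subset of $\calK$ such that
$\max([B-B']_B,[B-B']_{B'})>1/4$ for all distinct $B,B'\in\calB$. By maximality,
every $A\in\calK$ satisfies $[A-B]_B\leq1/4$ for some $B\in\calB$.

We first count the $B\in\calB$ with $\rho(B,\Sigma)\leq k$. By
Theorem~\ref{thm:packing}, they are covered by at most $(2+k/M)^{CM}$ Thompson
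balls of radius one, with centers among them. Consider one such ball with center
$B_0$. For the $B$ that it contains, $\rho(B,B_0)\leq4k$, and so
$[B-B_0]_{B_0}\leq C(1+\sqrt{k/M})$ by \eqref{eq:basic}. In addition,
$[\,\cdot\,]_B\leq e[\,\cdot\,]_{B_0}$, so these points are $1/(4e)$-separated in the
norm $[\,\cdot\,]_{B_0}$. Since $\dim\calL\leq M$, comparing volumes bounds their
number by $(C(1+\sqrt{k/M}))^M$. Altogether,
\begin{align}
\label{eq:count}
 \#\{B\in\calB:\rho(B,\Sigma)\leq k\}\leq(2+k/M)^{CM}.
\end{align}

Now fix $B\in\calB$, and change coordinates so that $B=I$. This does not change
differences of $L$. Let $U=\{E\in\calL:[E]_I\leq1/4\}$. Choose at most $5^M$ points
$E_b\in U$ such that the sets $E_b+U/2$ cover $U$, and put $G_b=(I-2E_b)^{-1}$. We
let $\calG$ consist of all these matrices, in the original coordinates, as $B$
ranges over $\calB$.

The function $\phi(E)=y\T Ey-\Tr E$ is linear. Hence
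$\max_U\phi\leq\max_b\phi(E_b)+\frac12\max_U\phi$, and there is $b$ with
$\max_U\phi\leq2\phi(E_b)$. Let $A=I+E$ with $E\in U$. We use $(I+E)^{-1}\succeq I-E$,
and $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$, to obtain
\begin{align*}
 L(A)\geq\|y\|^2-\phi(E)-M/16,\qquad L(G_b)\leq\|y\|^2-2\phi(E_b)+M/4.
\end{align*}
Thus $L(G_b)\leq L(A)+M$. By \eqref{eq:local}, $\rho(A,B)\leq M/32$ and
$\rho(G_b,B)\leq M/8$, so $\rho(A,G_b)\leq M$. This proves (a).

If $\rho(G_b,\Sigma)\leq k$, then $\rho(B,\Sigma)\leq2k+M$. Therefore
\eqref{eq:count} also holds for $\calG$, with a larger constant $C_1\geq1$. Since
$2+u/(aM)\leq(2C_1/a)e^{u/(2C_1M)}$ for $u\geq0$, we have
\begin{align*}
 \sum_{G\in\calG}e^{-a\rho(G,\Sigma)}
 \leq\int_0^\infty e^{-u}\Bigl(2+\frac{u}{aM}\Bigr)^{C_1M}du
 \leq2\Bigl(\frac{2C_1}{a}\Bigr)^{C_1M},
\end{align*}
which proves (b).
\end{proof}

We can now prove the main theorem. The passage from a dominating family to a
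likelihood inequality through Hellinger affinities is classical
\citep{BarCov91,WonShe95}.

\begin{theorem}[Dimension-free Wilks theorem]
\label{thm:wilks}
Let $\calK$ be any kernel cone with $M$ generators, and let
$y\sim\calN(\mu,\Sigma_*)$ for any $\mu$ and $\Sigma_*\succ0$. Define
\begin{align*}
 \Lambda=\sup_{A\in\calK}\bigl(L_*-L(A)\bigr),\qquad
 Z=\sup_{A\in\calK}\bigl(L_*-L(A)+\rho(A,\Sigma_*)\bigr).
\end{align*}
Then
\begin{align*}
 \E\,e^{Z/4}\leq e^{CM},\qquad
 \E\,e^{\theta\Lambda}\leq(1-2\theta)^{-CM}\quad(0\leq\theta<1/2).
\end{align*}
The minimum of $L$ over $\calK$ is attained almost surely. If the model is correct,
then for every $t>0$, with probability at least $1-e^{-t}$,
\begin{align}
\label{eq:tail}
 \Lambda+\rho(\Sigma_{\hat d},\Sigma_{d^*})\leq CM+4t.
\end{align}
\end{theorem}
\begin{proof}
Let $q$ be the density of $Q$, so that $e^{(L_*-L(G))/2}=p_G/q$, and write
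$\rho_G=\rho(G,\Sigma_*)$. For $A$ and $G$ as in Lemma~\ref{lem:envelope}(a), the
triangle inequality for $\sqrt\rho$ gives $\rho(A,\Sigma_*)\leq\frac32\rho_G+3M$.
By \eqref{eq:affinity} and Lemma~\ref{lem:envelope}(b),
\begin{align*}
 \E\,e^{Z/4}\leq e^M\sum_{G\in\calG}e^{3\rho_G/8}\int\sqrt{p_Gq}
 \leq e^M\sum_{G\in\calG}e^{-\rho_G/8}\leq e^{CM}.
\end{align*}
For $1/4\leq\theta<1/2$, H\"older's inequality gives
\begin{align*}
 \int p_G^{2\theta}q^{1-2\theta}
 =\int\bigl(\sqrt{p_Gq}\bigr)^{2-4\theta}p_G^{4\theta-1}\leq e^{-(1-2\theta)\rho_G}.
\end{align*}
Hence $\E\,e^{\theta\Lambda}\leq e^{M/2}(2/(1-2\theta))^{CM}$. This is of the stated
form because $1/(1-2\theta)\geq2$. For $\theta<1/4$, Jensen's inequality and
$\Lambda\leq Z$ give
$\E\,e^{\theta\Lambda}\leq e^{4\theta CM}\leq(1-2\theta)^{-2CM}$.

When $Z<\infty$, every sublevel set of $L$ in $\calK$ lies in a $\rho$-ball, which is
a compact set of positive definite matrices. Since finitely generated cones are
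closed, the minimum is attained. Finally, the left-hand side of \eqref{eq:tail} is
at most $Z$, and Markov's inequality applies.
\end{proof}

In particular, $\{d:L(\Sigma_d)-L(\Sigma_{\hat d})\leq CM+4\log(1/\alpha)\}$ is a
confidence region of level $1-\alpha$ for every design and every $d^*$, including
boundary points. It is conservative, as we have not optimized $C$. Note also that
exact maximization is not needed. Any $d$ with
$L(\Sigma_d)\leq L(\Sigma_{d^*})+\varepsilon$ satisfies
$\rho(\Sigma_d,\Sigma_{d^*})\leq Z+\varepsilon$.

\subsection{The fitted function}
\label{sec:fit}
In this subsection, $K_0=\sigma^2I$ with a known $\sigma>0$, and $y=f+\xi$. The
noise $\xi\sim\calN(0,\sigma^2I)$ is independent of the vector of function values
$f\sim\calN(\mu,K_*)$. The mean $\mu$ and the matrix $K_*\succeq0$ are arbitrary;
$K_*=0$ corresponds to a fixed target. With $\Sigma_*=K_*+\sigma^2I$, the Bayes
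estimator and the posterior mean under the weights $d$ are
\begin{align*}
 f^\circ=\E[f\mid y]=y-\sigma^2\Sigma_*^{-1}(y-\mu),\qquad
 \hat f_d=y-\sigma^2\Sigma_d^{-1}y.
\end{align*}
Every estimator $\tilde f$ satisfies
$\E\|\tilde f-f\|^2=\E\|f^\circ-f\|^2+\E\|\tilde f-f^\circ\|^2$. We call the last
term its {\em regret}. The norm is the Euclidean one, so errors are summed over
the $N$ inputs and not averaged.

\begin{theorem}[Oracle inequality]
\label{thm:oracle}
There is a random variable $W$ with $\E\,e^{W/32}\leq e^{CM}$ such that
\begin{align}
\label{eq:uniform}
 \|\hat f_d-f^\circ\|^2\leq\sigma^2\bigl(6(L(\Sigma_d)-L_*)+W\bigr)
 \qquad\text{for all }d\in\Real_+^M.
\end{align}
Consequently,
\begin{align*}
 \E\|\hat f_{\hat d}-f\|^2\leq\E\|f^\circ-f\|^2
 +12\sigma^2\inf_{d}\KL(Q\,\|\,P_{\Sigma_d})+C\sigma^2M.
\end{align*}
If the model is correct, the regret of empirical Bayesian MKL is at most
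$C\sigma^2M$.
\end{theorem}
\begin{proof}
For $A\in\calK$, put
\begin{align*}
 L'(A)=\Bigl(y-\frac\mu2\Bigr)\T\Bigl(\frac{A+\Sigma_*}{2}\Bigr)^{-1}
 \Bigl(y-\frac\mu2\Bigr)+\log\Bigl|\frac{A+\Sigma_*}{2}\Bigr|,
\end{align*}
and let $\Lambda'=\sup_{A\in\calK}(L_*-L'(A))$. The matrices $(A+\Sigma_*)/2$ form a
kernel cone with $M$ generators. Apply Theorem~\ref{thm:wilks} to this cone and to
the observation $y-\mu/2\sim\calN(\mu/2,\Sigma_*)$, for which $L_*$ is unchanged.
This gives $\E\,e^{\Lambda'/4}\leq e^{CM}$.

For $A,B\succ0$ and vectors $a,b$, simultaneous diagonalization shows that
\begin{align*}
 a\T A^{-1}a+b\T B^{-1}b-(a+b)\T(A+B)^{-1}(a+b)=v\T(A^{-1}+B^{-1})^{-1}v,
\end{align*}
where $v=A^{-1}a-B^{-1}b$. Take $A=\Sigma_d$, $B=\Sigma_*$, $a=y$ and $b=y-\mu$, and
call the common value $\Gamma$. Then $\sigma^2v=f^\circ-\hat f_d$ and
$A,B\succeq\sigma^2I$. Therefore
\begin{align*}
 \frac{\|\hat f_d-f^\circ\|^2}{2\sigma^2}\leq\Gamma
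 &=L(A)+L_*-2L'(A)+2\rho(A,\Sigma_*)\\
 &\leq3(L(A)-L_*)+2\Lambda'+2Z.
\end{align*}
This is \eqref{eq:uniform} with $W=4(\Lambda'+Z)$, and the Cauchy--Schwarz
inequality bounds $\E\,e^{W/32}$. The rest follows from $\E W\leq CM$,
$L(\Sigma_{\hat d})\leq L(\Sigma_d)$ and
$\E[L(\Sigma_d)-L_*]=2\KL(Q\,\|\,P_{\Sigma_d})$.
\end{proof}

Following \citet{WipNag08}, \citet{TomSuz10} derived the block-norm regularizer of
empirical Bayesian MKL. Normalized to vanish at the origin, it is
\begin{align*}
 g(x)=\frac12\inf_{d_1,\ldots,d_M>0}\Bigl(\sum_{m=1}^M\frac{x_m}{d_m}
 +\log\Bigl|I+\sigma^{-2}\sum_{m=1}^Md_mK_m\Bigr|\Bigr).
\end{align*}
The next corollary gives $g$ a statistical meaning. For $f_m$ in the range of
$K_m$, let $\|f_m\|_{\mathcal H_m}^2=f_m\T K_m^{+}f_m$, where $K_m^+$ is the
pseudo-inverse.

\begin{corollary}[Block-norm form]
For every fixed $f\in\Real^N$,
\begin{align*}
 \E\|\hat f_{\hat d}-f\|^2\leq6\inf_{f_1,\ldots,f_M}
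 \Bigl(\Bigl\|f-\sum_{m=1}^Mf_m\Bigr\|^2
 +2\sigma^2g(\|f_1\|_{\mathcal H_1}^2,\ldots,\|f_M\|_{\mathcal H_M}^2)\Bigr)
 +C\sigma^2M.
\end{align*}
\end{corollary}
\begin{proof}
With $Q=\calN(f,\sigma^2I)$ we have
$2\KL(Q\,\|\,P_{\Sigma_d})\leq f\T\Sigma_d^{-1}f+\log|\sigma^{-2}\Sigma_d|$. For
positive weights, $f\T\Sigma_d^{-1}f$ is the minimum of
$\sigma^{-2}\|f-\sum_mf_m\|^2+\sum_m\|f_m\|_{\mathcal H_m}^2/d_m$ over
$f_1,\ldots,f_M$. Take the infimum over $d$ in Theorem~\ref{thm:oracle}.
\end{proof}

When there are far more kernels than examples, as in the experiments of
\citet{TomSuz10}, a bound in terms of $M$ is not informative. For this regime, let
\begin{align*}
 s(d)=\#\{m:d_m>\min\nolimits_ld_l\},\qquad\psi(s)=1+s\log(eM/s),\qquad\psi(0)=1.
\end{align*}
Thus $s(d)$ is at most the number of nonzero weights, and it is zero for the
uniform combination.

\begin{corollary}[Sparse and uniform combinations]
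\label{cor:select}
\leavevmode
\begin{itemize}
\item[(a)] If the model is correct, then with probability at least $1-e^{-t}$,
\begin{align*}
 \|\hat f_{\hat d}-f^\circ\|^2\leq C\sigma^2\bigl(\psi(s(\hat d))+t\bigr).
\end{align*}
\item[(b)] There is an absolute constant $\lambda_0$ such that, for
$\lambda\geq\lambda_0$, a minimizer $\tilde d$ of $L(\Sigma_d)+\lambda\psi(s(d))$
satisfies
\begin{align*}
 \E\|\hat f_{\tilde d}-f^\circ\|^2\leq\sigma^2\inf_d
 \bigl(12\,\KL(Q\,\|\,P_{\Sigma_d})+6\lambda\psi(s(d))\bigr).
\end{align*}
\end{itemize}
\end{corollary}
\begin{proof}
For $S\subset\{1,\ldots,M\}$, let $\calK_S$ be the cone with offset $\sigma^2I$
generated by $\sum_{m=1}^MK_m$ and by the $K_m$ with $m\in S$. Each $\Sigma_d$ lies
in some $\calK_S$ with $\#S=s(d)$. Let $W_S$ be the variable that
Theorem~\ref{thm:oracle} provides for $\calK_S$. We have $\#S+1\leq\psi(\#S)$, and
$\sum_Se^{-2\psi(\#S)}\leq1$ because $\binom Ms\leq(eM/s)^s$. Hence, for a large
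absolute constant $\lambda_0$, the variable $V=\max_S(W_S-6\lambda_0\psi(\#S))$
satisfies $\E\,e^{V/32}\leq1$. By \eqref{eq:uniform}, for all $d$,
\begin{align*}
 \|\hat f_d-f^\circ\|^2
 \leq6\sigma^2\bigl(L(\Sigma_d)-L_*+\lambda_0\psi(s(d))\bigr)+\sigma^2V.
\end{align*}
Part (a) follows from $L(\Sigma_{\hat d})\leq L_*$ and Markov's inequality. Part (b)
follows from the definition of $\tilde d$ and $\E V\leq0$.
\end{proof}

Part (a) says that, under the model, the unpenalized method pays only for the
kernels that it selects. Part (b) says that we need not choose in advance between
sparse and uniform combinations. A single rule has regret $O(\sigma^2)$ for uniform
weights, $O(\sigma^2s\log(eM/s))$ for $s$-sparse weights, and $O(\sigma^2M)$ for all
weights.

\subsection{Kernel weights and new inputs}
Kernel weights are often read as measures of how useful the information sources
are. To see when this is justified, fix $M$ and an arbitrary infinite sequence of
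inputs. Then $K_0,\ldots,K_M$ are infinite positive semidefinite arrays, and we
assume that $K_1,\ldots,K_M$ are nonzero. Let $\Sigma_d^N$ be the leading $N\times N$
block of $\Sigma_d$. Let $\Theta$ be the set of $d\in\Real_+^M$ with
$\Sigma_d^N\succ0$ for all $N$. We assume that the model is correct with
$d^*\in\Theta$, and we write $\hat d_N$ for the estimate based on $y_1,\ldots,y_N$.

\begin{corollary}[Every estimable function of the weights is learned]
\label{cor:weights}
Let $\varphi:\Real_+^M\to\Real$ be measurable, and continuous at every point of
$\Theta$. Suppose that some sequence of estimators is consistent for $\varphi(d)$ at
every $d\in\Theta$. Then $\varphi(\hat d_N)\to\varphi(d^*)$ in probability.
\end{corollary}
\begin{proof}
Let
\begin{align*}
 D_N(k)=\{d\in\Real_+^M:\Sigma_d^N\succ0,\ \rho(\Sigma_d^N,\Sigma_{d^*}^N)\leq k\},
 \qquad D(k)=\bigcap_ND_N(k)\subset\Theta.
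\end{align*}
The sets $D_N(k)$ decrease with $N$, because marginalization cannot decrease the
affinity \eqref{eq:affinity}. They are compact once the leading block of every
generator is nonzero. Hence
\begin{align}
\label{eq:subseq}
 \text{every sequence $d_N\in D_N(k)$ is bounded, with all its limit points in $D(k)$.}
\end{align}
For $d\in D(k)$, the affinity between the laws of $(y_1,\ldots,y_N)$ under $d$ and
$d^*$ stays at least $e^{-k/2}$. No sequence of tests can separate the two with
vanishing errors, so the existence of a consistent estimator forces
$\varphi(d)=\varphi(d^*)$. By \eqref{eq:subseq},
$\sup_{d\in D_N(k)}|\varphi(d)-\varphi(d^*)|\to0$. By Theorem~\ref{thm:wilks},
$\hat d_N\in D_N(k)$ with probability at least $1-e^{CM-k/4}$ for every $N$. Let
$k\to\infty$.
\end{proof}

The absence of $N$ from Theorem~\ref{thm:wilks} is essential in this proof. The
information about $\varphi$ can diverge arbitrarily slowly, so a bound of order
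$M\log N$ would not suffice.

The parts of $d^*$ that cannot be learned turn out not to matter for prediction.
Let $\calY$ be the closed linear span of $y_1,y_2,\ldots$ in $L^2$ of the true law,
and let $\calY_N$ be the span of the first $N$ of them. For $U\in\calY$, let
$\Pi_{N,d}U$ and $v_{N,d}(U)$ be the predictive mean and variance of $U$ given
$y_1,\ldots,y_N$, computed with the weights $d$. One example is $U=y_{N+1}$. Another
is the value of the regression function at an accumulation point of the inputs,
when the kernels are continuous.

\begin{corollary}[Prediction at new inputs]
\label{cor:new}
Suppose that all entries of $d^*$ are positive. For every sequence
$U_N\in\calY\setminus\calY_N$, in probability,
\begin{align*}
 \frac{(\Pi_{N,\hat d_N}U_N-\Pi_{N,d^*}U_N)^2}{v_{N,d^*}(U_N)}\to0,\qquad
 \frac{v_{N,\hat d_N}(U_N)}{v_{N,d^*}(U_N)}\to1.
\end{align*}
\end{corollary}
The proof is in Appendix~\ref{sec:proof-new}. It combines Theorem~\ref{thm:wilks}
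with the argument for a fixed equivalent covariance \citep[Chapter 4]{Ste99}. See
\citet{PutYou01} for earlier sufficient conditions with estimated covariances.

\section{Lower bounds and comparison of MKL models}
\label{sec:compare}
In this section, we show that the above bounds cannot be improved in order and are
not shared by the usual convex MKL models. We take $\sigma=1$ and assume that the
model is correct. Table~\ref{tab:regret} collects the results.

For the likelihood ratio, take $K_0=I$, $K_m=e_me_m\T$ and $d^*=0$. Then $\Lambda$ is
a sum of $M$ independent copies of a variable with positive mean, so the order $M$
in Theorem~\ref{thm:wilks} is exact. The same kernels give a lower bound on the
regret by a standard argument.

\begin{proposition}[Lower bound for all estimators]
\label{prop:lower}
Let $N\geq M$, $K_m=e_me_m\T$ and $1\leq s\leq M/2$. Every estimator has regret at
least $cs\log(eM/s)$ at some $d^*$ with $s$ nonzero entries.
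\end{proposition}
\begin{proof}
Form $s$ disjoint groups of $n=\lfloor M/s\rfloor\geq2$ coordinates. Independently in
each group, draw a uniform index $J$ and set $d^*_J=\log n$; all other weights are
zero. Within a group, $f^\circ=hy_Je_J$ with $h=\log n/(1+\log n)\geq0.4$. The average
regret is minimized by the estimator with coordinates $h\pi_jy_j$, where $\pi_j$ is
the posterior probability of $J=j$. The $\pi_j$ are ordered as the $y_j^2$. With
probability at least $c$, we have $\frac12\log n\leq y_J^2\leq\log n$ while
$y_j^2>\log n$ for some other $j$ in the group. On this event $\pi_J\leq1/2$, and the
loss at coordinate $J$ is at least $(h^2/8)\log n$. Sum over the groups.
\end{proof}

Next we consider block-norm regularizers that are convex and treat the kernels
symmetrically. These include block 1-norm MKL, $\ell_p$-norm MKL with $p\geq1$,
Elastic-net MKL and the uniform combination. Related limitations of convex
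penalties were found by \citet{Ara14} and \citet{CelMon22}.

\begin{proposition}[Convex MKL models]
\label{prop:convex}
Let $N=2n$, let $K_1$ and $K_2$ be the projections onto the first and the last $n$
coordinates, and let $d^*=(3,0)$. Let $\tilde f$ minimize
$\frac12\|y-f\|^2+\Omega(f)$, where $\Omega(f)=\omega(\|K_1f\|,\|K_2f\|)$ is finite
and convex and $\omega$ is symmetric. Then the regret of $\tilde f$ is at least
$(1/16-o(1))N$, even if $\omega$ is chosen with knowledge of $y$ and $d^*$.
\end{proposition}
\begin{proof}
By Moreau's decomposition, the residual $r=y-\tilde f$ minimizes
$\frac12\|y-r\|^2+\Omega^*(r)$. The conjugate $\Omega^*$ is again a symmetric function
of the two block norms. Write $a_m=\|K_my\|$ and $r_m=\|K_mr\|$. Each block of $r$ is
a nonnegative multiple of the same block of $y$. Moreover, $a_1>a_2$ implies
$r_1\geq r_2$, since otherwise exchanging $r_1$ and $r_2$ would lower the objective.
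The residual of $f^\circ$ is $K_1y/4+K_2y$. Hence, when $a_1>a_2>a_1/4$,
\begin{align*}
 \|\tilde f-f^\circ\|^2=(r_1-a_1/4)^2+(r_2-a_2)^2\geq\tfrac12(a_2-a_1/4)^2.
\end{align*}
Finally, $a_1/\sqrt n\to2$ and $a_2/\sqrt n\to1$ in probability.
\end{proof}

\begin{table}[tb]
\begin{center}
\caption{Regret against the Bayes estimator that knows the kernel weights
($\sigma=1$). The upper bounds hold for all kernels, and the lower bounds hold for
the kernels specified in the propositions.}
\label{tab:regret}
\medskip
\begin{tabular}{l|c|l}
Method & Regret & Result\\
\hline\hline
Empirical Bayesian MKL & $\leq CM$ & Theorem~\ref{thm:oracle}\\
\hline
The same with the penalty $\lambda_0\psi$ & $\leq C\psi(s(d^*))$ & Corollary~\ref{cor:select}\\
\hline
Any method, worst $s$-sparse weights & $\geq cs\log(eM/s)$ & Proposition~\ref{prop:lower}\\
\hline
Convex symmetric MKL, $M=2$ & $\geq(1/16-o(1))N$ & Proposition~\ref{prop:convex}
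\end{tabular}
\end{center}
\end{table}

Theorem~\ref{thm:wilks} is not a consequence of counting parameters. The next two
examples show that it needs both the nonnegativity of the weights and the Gaussian
likelihood.

\begin{example}[Signed weights]
Let $N=2$ and $K_0=0$. The kernels $e_1e_1\T$, $e_2e_2\T$ and $(e_1+e_2)(e_1+e_2)\T$ span
all symmetric matrices. If signed weights are allowed, we may take
$A=yy\T+\varepsilon I$ with $\varepsilon\to0$, and $\Lambda=\infty$.
\end{example}

\begin{example}[Probit classification]
Suppose that we observe only the signs of the entries of $y$. Split the $N=k^22^k$
coordinates into $k2^k$ blocks of size $k$. Let $K_0=I$, and let $K_1$ and $K_2$ be
block diagonal with $j$th blocks $a^j\mathbf{1}\mathbf{1}\T$ and $a^{2j}I$. Let $d^*=0$, so
that the labels are independent fair signs.

Under $d=(a^{1/2-b},a^{-2b})$, block $j$ has covariance
$(1+a^{2(j-b)})I+a^{1/2+j-b}\mathbf{1}\mathbf{1}\T$. As $a\to\infty$, the correlations
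tend to one in block $b$ and to zero in all other blocks. If the labels in block $b$
agree, the likelihood ratio at this $d$ therefore tends to $2^{k-1}$. Some block has
agreeing labels with probability at least $1-e^{-2k}$. On this event, for $a$ large
enough depending on $k$, the likelihood ratio statistic is at least
$(2-o(1))\log N$, although $M=2$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}
We have proved that the nonnegative combinations of $M$ kernels form a set of
polynomial growth, with constants that do not depend on the kernels. As a result,
marginal likelihood maximization obeys a finite-sample form of Wilks' theorem for
every design, and empirical Bayesian MKL has the optimal worst-case regret of order
$\sigma^2M$.

This also bears on the choice among MKL models. Under the Gaussian process model,
empirical Bayesian MKL loses at most a constant per kernel, whereas a symmetric
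convex regularizer can lose a constant per example. When the kernels outnumber the
examples, a penalty on the weights adapts to both sparse and uniform combinations.

Several questions remain. Our constants are too large to give useful critical
values, and it would be valuable to know the sharp ones. The finite-sample
prediction bounds concern the training inputs and a known noise variance; at new
inputs we have only an asymptotic result. Finally, our guarantees apply to any
weights whose evidence is within $O(M)$ of the maximum on the logarithmic scale, but
we have not shown that a particular algorithm, such as the MacKay update, finds
them.

\appendix
\section{Proof of Corollary~\ref{cor:new}}
\label{sec:proof-new}
Since $K_m\preceq\Sigma_{d^*}/d^*_m$, the covariance under the weights $d$ extends from
finite combinations of the $y_i$ to a bounded form $\langle U,S_dU'\rangle$ on $\calY$.
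The operator $S_d$ is affine in $d$, and $S_{d^*}=I$. Let $P_N$ be the orthogonal
projection onto $\calY_N$. With the inverse taken on $\calY_N$,
\begin{align*}
 \Pi_{N,d}U=(P_NS_dP_N)^{-1}P_NS_dU,\qquad
 v_{N,d}(U)=\langle U-\Pi_{N,d}U,\,S_d(U-\Pi_{N,d}U)\rangle.
\end{align*}
Every $\Pi_{N,d}$ fixes $\calY_N$. After subtracting $P_NU_N$ and rescaling, we may
therefore assume that $U_N\perp\calY_N$ and $\|U_N\|=1$. Then $\Pi_{N,d^*}U_N=0$,
$v_{N,d^*}(U_N)=1$, and $U_N\to0$ weakly.

Fix $k$, and let $D_N(k)$ and $D(k)$ be as in the proof of Corollary~\ref{cor:weights}.
We take $N$ large enough that $D_N(k)$ is compact. Below, $b$ denotes constants that
may depend on $k$, $d^*$ and the kernels, but not on $N$. For $d\in D_N(k)$, the
eigenvalues of $P_NS_dP_N$ on $\calY_N$ are those of $(\Sigma_{d^*}^N)^{-1}\Sigma_d^N$.
By \eqref{eq:basic}, they are at least $1/b$, and the Hilbert--Schmidt norm of
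$P_N(S_d-I)P_N$ is at most $b$.

For $d\in D(k)$ this holds for all large $N$. Thus $S_d-I$ is Hilbert--Schmidt, hence
compact, and $\|(S_d-I)U_N\|\to0$. By \eqref{eq:subseq} and the norm continuity of
$d\mapsto S_d$,
\begin{align*}
 \varepsilon_N:=\sup_{d\in D_N(k)}\|(S_d-I)U_N\|\to0.
\end{align*}
Let $G_d=\Pi_{N,d}U_N=(P_NS_dP_N)^{-1}P_N(S_d-I)U_N$. Then $\|G_d\|\leq b\varepsilon_N$ on
$D_N(k)$, and it follows that $v_{N,d}(U_N)\to1$ uniformly on $D_N(k)$.

It remains to account for the dependence of $\hat d_N$ on the data. The resolvent
identity gives $\|G_d-G_{d'}\|\leq b\|d-d'\|$ for $d,d'\in D_N(k)$. Thus
$(G_d)_{d\in D_N(k)}$ is a centered Gaussian process with $G_{d^*}=0$. In its canonical
metric, it has diameter at most $b\varepsilon_N$ and $\epsilon$-covering numbers at most
$(1+b/\epsilon)^M$. The entropy bound of \citet{Dud67} gives
\begin{align*}
 \E\sup_{d\in D_N(k)}|G_d|
 \leq C\int_0^{b\varepsilon_N}\sqrt{M\log(1+b/\epsilon)}\,d\epsilon\to0.
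\end{align*}
Since $\hat d_N\in D_N(k)$ with probability at least $1-e^{CM-k/4}$, both claims follow
by letting first $N$ and then $k$ tend to infinity. \qed

\end{document}
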